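# A Short Proof of Stable Recovery for Three Unconstrained Analysis Based Approaches

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $D$ be a tight frame and let $y=Ax+e$ with $\|D^\top A^\top e\|_\infty\le\lambda/2$. Ge, Wen, Chen, Weng and Lai proved that the analysis Lasso with parameter $\lambda$ stably recovers $x$ when $D^\top x$ is nearly $k$-sparse, provided that the restricted isometry constant of $A$ adapted to $D$ satisfies $\delta_{tk}<\sqrt{(t-1)/(t+8)}$ for some $t>1$. We give a short, self-contained proof of this theorem and of its two companions, for the decomposition and separation approaches. The isometry property is used in a single lemma, proved by sorting the entries of one vector, and no decomposition into sparse vectors is needed. The hypotheses are those of the original theorems, and none of the error constants is larger.

**Index Terms**

Compressed sensing, analysis Lasso, restricted isometry property, robust null space property, tight frame.

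## I. Introduction

A basic problem of compressed sensing is to estimate a signal $x\in\mathbb R^n$ from a small number of measurements

$$y=Ax+e, \tag{1}$$

where $A\in\mathbb R^{m\times n}$ is known and $e\in\mathbb R^m$ is noise. In the analysis model, the vector expected to be nearly sparse is $D^\top x$. Here $D\in\mathbb R^{n\times d}$ is a *tight frame*, by which we mean that $DD^\top=I_n$. The usual hypothesis on $A$ is due to Candès, Eldar, Needell and Randall [1].

**Definition 1.** *For $s>0$, the restricted isometry constant $\delta_s$ of $A$ adapted to $D$ is the least $\delta\ge0$ such that*

$$(1-\delta)\|Dv\|_2^2\le\|ADv\|_2^2\le(1+\delta)\|Dv\|_2^2 \tag{2}$$

*whenever $v\in\mathbb R^d$ has at most $\lceil s\rceil$ nonzero entries.*

We consider three estimators. The first is the analysis Lasso

$$\min_{\tilde x\in\mathbb R^n}\ F(\tilde x):=\lambda\|D^\top\tilde x\|_1+\tfrac12\|A\tilde x-y\|_2^2, \tag{3}$$

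where $\lambda>0$ is chosen so that

$$\|D^\top A^\top e\|_\infty\le\lambda/2. \tag{4}$$

The second is the decomposition approach of Tan, Eldar, Beck and Nehorai [2], which has a further parameter $\rho>0$:

$$\min_{\tilde x\in\mathbb R^n,\ v\in\mathbb R^d}\ \lambda\|v\|_1+\tfrac12\|A\tilde x-y\|_2^2+\tfrac\rho2\|v-D^\top\tilde x\|_2^2. \tag{5}$$

The third is the separation approach of Lin and Li [3]. It applies to $y=Ax+e_1+e_2$, where $x$ is nearly sparse in a tight frame $D_1$ and the corruption $e_2$ is sparse in a tight frame $D_2$. It solves

$$\min_{\tilde\nu\in\mathbb R^{n+m}}\ \lambda\|W^\top\tilde\nu\|_1+\tfrac12\|\Phi\tilde\nu-y\|_2^2,\qquad \Phi=\begin{bmatrix}A&I_m\end{bmatrix},\quad W=\begin{bmatrix}D_1&0\\0&D_2\end{bmatrix}. \tag{6}$$

Under (4), stable recovery by (3) was established for $\delta_{3k}<1/4$ in [3], for $\delta_{2k}<0.1907$ in [2], and for $\delta_{2k}<0.2$ in [4]. Ge, Wen, Chen, Weng and Lai [5] improved all of these conditions to

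$$\delta_{tk}<\sqrt{\frac{t-1}{t+8}},\qquad t>1, \tag{7}$$

and obtained corresponding results for (5) and (6).

The proof in [5] rests on two long lemmas: a robust null space property [5, Lemma 2] and a separate estimate on a cone [5, Lemma 3]. Each uses the polytope lemma of Cai and Zhang [6] to write the tail of the error as a convex combination of sparse vectors. Each then completes $D$ to an orthogonal matrix and averages a specially chosen quadratic identity over the combination.

Several related results are known without a frame. Ranjan and Vidyasagar [7] derived a robust null space property from the condition $\delta_{tk}<\sqrt{(t-1)/t}$ of [6]. Wang, Zhang and Wang [8] treated the matrix Lasso with $\ell_2$-bounded noise. They already deduce both the prediction and the recovery bound from the null space property alone, and they prove that property by the polytope argument of [5]. Recently R. Y. Zhang [9] determined the sharp isometry threshold for the Lasso with $D=I$ and exactly sparse signals, when $\lambda/\|A^\top e\|_\infty$ exceeds a constant depending on $\delta_{tk}$ and $t$. These results do not contain the theorems of [5].

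This paper gives a simpler proof of those theorems. Its contributions are as follows.

- We prove the robust null space property directly (Lemma 1). Let $u$ consist of the large frame coefficients of the error. We estimate the inner product of the whole coefficient vector with the single vector $g=D^\top(A^\top A-I)Du$ by sorting the entries of $g$. Convex combinations, averaged identities and the orthogonal completion all disappear.
- We show that this lemma suffices. Under (4) and (7), the error bounds of [5, Theorem 1] follow from three scalar inequalities, with the same constants for the prediction error and no larger ones for the recovery error (Theorem 1). Nothing like [5, Lemma 3] is needed.
- The argument applies to approximate minimizers of (3), so the results for (5) and (6) become special cases (Theorems 2 and 3).

*Notation*: Throughout, $k$ is an integer with $1\le k\le d$. For $S\subseteq\{1,\dots,d\}$, the vector $v_S$ agrees with $v$ on $S$ and vanishes on the complement $S^c$. "Largest" refers to absolute value, with ties broken arbitrarily. We write $\sigma_k(v)$ for the $\ell_1$ norm of $v$ after its $k$ largest entries are removed. Since $DD^\top=I$, we have $\|D^\top h\|_2=\|h\|_2$ and $\|Dv\|_2\le\|v\|_2$.

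Section II states two lemmas, which are proved in the appendices. The theorems are stated in Section III and proved in Section IV, and Section V concludes. No external result is used in the proofs.

## II. Technical lemmas

The first lemma is an $\ell_2$-robust null space property in the sense of [10].

**Lemma 1.** *Let $D$ be a tight frame, let $t>1$, and suppose that $\delta:=\delta_{tk}<1$. For every $h\in\mathbb R^n$ and every $S$ with $|S|\le k$, the vector $z=D^\top h$ satisfies*

$$\|z_S\|_2\le\beta_1\|Ah\|_2+\beta_2\frac{\|z_{S^c}\|_1}{\sqrt k}, \tag{8}$$

*where*

$$\beta_1=\frac{\sqrt{1+\delta}}{1-\delta},\qquad \beta_2=\frac{\delta}{\sqrt{(1-\delta^2)(t-1)}}. \tag{9}$$

*Proof.* See Appendix A. □

Compared with [5, Lemma 2], $\beta_2$ is the same and $\beta_1$ is smaller by the factor $(1+\delta)/2$. Note that $\beta_2<1$ exactly when $\delta<\sqrt{(t-1)/t}$, the condition of [6].

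The proof has two precedents. The threshold that separates large entries from small ones comes from [6] and is also used in [5]. Our sorting inequality (24) is the dual form of the polytope lemma of [6]: it bounds one linear functional on the polytope, which takes one line and is all that we need. Secondly, letting the head and the tail share a single isometry bound, which produces the factor $\delta/\sqrt{1-\delta^2}$, appears in the proof of the condition $\delta_{2k}<4/\sqrt{41}$ in [11] and [12, Ch. 6]. There the tail is cut into blocks.

The second lemma is the standard basic inequality for the Lasso (see [13] and, for frames, [2]–[4]), with a tolerance $\varepsilon$.

**Lemma 2.** *Let $D$ be a tight frame, and assume (1) and (4). Suppose that $F(\hat x)\le F(x)+\varepsilon$. Put $h=\hat x-x$ and $z=D^\top h$, and let $S$ index the $k$ largest entries of $z$. Then*

$$\|Ah\|_2^2+\lambda\|z_{S^c}\|_1\le3\lambda\|z_S\|_1+4\lambda\sigma_k(D^\top x)+2\varepsilon. \tag{10}$$

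*Proof.* See Appendix B. □

## III. Main results

Assume (7), and write

$$\delta=\delta_{tk},\qquad \tau=\delta\sqrt{\frac{t+8}{t-1}},\qquad q=3\beta_2.$$

Condition (7) says that $\tau<1$. Since $\tau^2=\delta^2+9\delta^2/(t-1)=\delta^2+(1-\delta^2)q^2$, we have

$$1-\tau^2=(1-\delta^2)(1-q^2),\qquad \delta\le\tau<1,\qquad q\le\tau<1. \tag{11}$$

Substituting $\delta=\tau\sqrt{(t-1)/(t+8)}$, the four constants of [5, (25)–(28)] can be written as

$$C_1=\frac{6}{(1-\delta)\sqrt{1+\delta}},\qquad C_2=\frac4{C_1},\qquad C_3=\frac{12}{(1-\delta)(1-\tau)},$$

$$C_4=1+\frac{4(1-\delta^2)}{3(1-\tau)}+\frac{24\tau}{(t+8)(1-\tau)}+4\sqrt{\frac{2\tau}{(t+8)(1-\tau)}}.$$

In place of the last two, our proof produces

$$C_3'=\frac{4\beta_1^2}{1-q^2},\qquad C_4'=1+\frac{8q}{3(1-q)}. \tag{12}$$

### A. Stable recovery by solving (3)

**Theorem 1.** *Let $D$ be a tight frame, and assume (1), (4) and (7). Let $\hat x$ be a solution of (3) and put $\varepsilon=0$; more generally, let $\varepsilon\ge0$ and let $\hat x$ be any vector with $F(\hat x)\le F(x)+\varepsilon$. Set*

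$$P=\frac1{\sqrt k}\Big(\sigma_k(D^\top x)+\frac{\varepsilon}{2\lambda}\Big).$$

*Then*

$$\|A(\hat x-x)\|_2\le C_1\sqrt k\,\lambda+C_2P, \tag{13}$$

$$\|\hat x-x\|_2\le C_3'\sqrt k\,\lambda+C_4'P. \tag{14}$$

*Moreover, $C_3'\le\frac23C_3$ and $C_4'\le C_4$.*

*Proof.* See Section IV-A. □

The case $\varepsilon=0$ contains [5, Theorem 1] for every $t>1$, whether or not $tk$ is an integer. For example, when $t=2$ and $\delta=0.2$, we have $(C_3',C_4')\approx(12,\,5.2)$, whereas $(C_3,C_4)\approx(40.8,\,11.0)$.

### B. Stable recovery by solving (5)

**Theorem 2.** *Let $D$ be a tight frame, and assume (1), (4) and (7). If $(\hat x,\hat v)$ solves (5), then (13) and (14) hold with*

$$P=\frac1{\sqrt k}\Big(\sigma_k(D^\top x)+\frac{\lambda d}{4\rho}\Big).$$

*Proof.* See Section IV-B. □

Since $C_2/4=1/C_1$, this contains [5, Theorem 3].

### C. Stable recovery by solving (6)

**Theorem 3.** *Let $D_1$ and $D_2$ be tight frames for $\mathbb R^n$ and $\mathbb R^m$. Let $y=Ax+e_1+e_2$, where $D_2^\top e_2$ has at most $s$ nonzero entries and $\|W^\top\Phi^\top e_1\|_\infty\le\lambda/2$. Suppose that, for some $t>1$, the constant $\delta=\delta_{t(k+s)}$ of $\Phi$ adapted to $W$ is less than $\sqrt{(t-1)/(t+8)}$. Put $\nu=(x,e_2)$. Then every solution $\hat\nu=(\hat x,\hat e_2)$ of (6) satisfies*

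$$\|\Phi(\hat\nu-\nu)\|_2\le C_1\sqrt{k+s}\,\lambda+C_2\frac{\sigma_k(D_1^\top x)}{\sqrt{k+s}},$$

$$\|\hat x-x\|_2\le\|\hat\nu-\nu\|_2\le C_3'\sqrt{k+s}\,\lambda+C_4'\frac{\sigma_k(D_1^\top x)}{\sqrt{k+s}},$$

*where the constants are evaluated at this $\delta$.*

*Proof.* See Section IV-C. □

This contains [5, Theorem 4].

## IV. Proofs

### A. Proof of Theorem 1

*Proof.* Let $h$, $z$ and $S$ be as in Lemma 2, and put

$$a=\|Ah\|_2,\qquad X=\|z_S\|_2,\qquad Y=\|z_{S^c}\|_1/\sqrt k,\qquad L=\sqrt k\,\lambda.$$

We have three inequalities:

$$3X\le3\beta_1a+qY, \tag{15}$$

$$a^2/L+Y\le3X+4P, \tag{16}$$

$$\|h\|_2\le\sqrt{X(X+Y)}\le X+\tfrac14(X+Y). \tag{17}$$

The first is Lemma 1. The second is Lemma 2 divided by $L$, with $\|z_S\|_1\le\sqrt kX$. The third follows from $\|h\|_2^2=\|z\|_2^2\le X^2+\|z_{S^c}\|_\infty\|z_{S^c}\|_1$, the bound $\|z_{S^c}\|_\infty\le X/\sqrt k$, and the arithmetic–geometric mean inequality.

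Adding (15) and (16) gives

$$0\le(1-q)Y\le3\beta_1a-a^2/L+4P. \tag{18}$$

Since $3\beta_1\le C_1$, it follows that $a^2\le C_1La+4PL$. Hence either $a\le C_1L$, or $a\le C_1L+4PL/a\le C_1L+4P/C_1$. This proves (13).

Next, (17) and (15) give $12\|h\|_2\le15\beta_1a+(3+5q)Y$. Multiply by $1-q$, insert (18), and maximize the resulting quadratic in $a$:

$$12(1-q)\|h\|_2\le24\beta_1a-(3+5q)\frac{a^2}L+4(3+5q)P\le\frac{144\beta_1^2}{3+5q}L+4(3+5q)P.$$

As $3+5q\ge3(1+q)$ and $\frac{3+5q}{3(1-q)}=C_4'$, this proves (14).

It remains to compare the constants. By (11),

$$C_3'=\frac{4(1+\delta)^2}{(1-\delta)(1-\tau^2)}=\frac{(1+\delta)^2}{3(1+\tau)}\,C_3\le\frac23C_3.$$

By (11) again and $2q\le1+q^2$,

$$C_4'-1=\frac{8q(1+q)(1-\delta^2)}{3(1+\tau)(1-\tau)}\le\frac{4(1+q^2)(1-\delta^2)}{3(1-\tau)}\le C_4-1,$$

where the last step uses $q^2(1-\delta^2)=9\tau^2/(t+8)\le9\tau/(t+8)$. □

### B. Proof of Theorem 2

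*Proof.* Let $G(\tilde x,v)$ be the objective in (5). With $w=\hat v-D^\top\hat x$, we have

$$\lambda\|D^\top\hat x\|_1\le\lambda\|\hat v\|_1+\lambda\sqrt d\,\|w\|_2\le\lambda\|\hat v\|_1+\frac\rho2\|w\|_2^2+\frac{\lambda^2d}{2\rho}.$$

This is the usual smoothing estimate; compare [2]. With $\varepsilon=\lambda^2d/(2\rho)$, it gives

$$F(\hat x)\le G(\hat x,\hat v)+\varepsilon\le G(x,D^\top x)+\varepsilon=F(x)+\varepsilon.$$

Now apply Theorem 1. □

### C. Proof of Theorem 3

*Proof.* We have $WW^\top=I$, $y=\Phi\nu+e_1$ and $\sigma_{k+s}(W^\top\nu)\le\sigma_k(D_1^\top x)$. As in [5], apply Theorem 1 with $(\Phi,W,\nu,e_1,k+s)$ in place of $(A,D,x,e,k)$. □

## V. Conclusion

We have reproved the three recovery theorems of [5] under their original hypotheses, with error constants that are no larger. The proof consists of one use of the isometry property (Lemma 1), the basic inequality of the Lasso (Lemma 2), and the scalar inequalities (15)–(17). The threshold $\sqrt{(t-1)/(t+8)}$ enters as the condition $3\beta_2<1$, which makes the coefficient of $Y$ in (18) positive.

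## Appendix A
## Proof of Lemma 1

*Proof.* Let $r=\lceil tk\rceil-k\ge(t-1)k$ and $E=D^\top(A^\top A-I)D$. If $v$ has at most $k+r$ nonzero entries, then (2) gives $|v^\top Ev|\le\delta\|Dv\|_2^2\le\delta\|v\|_2^2$. Since $E$ is symmetric, its principal submatrices of order at most $k+r$ have spectral norm at most $\delta$.

Define

$$\alpha=\frac{\|z_{S^c}\|_1}{r},\qquad U=S\cup\{i:|z_i|>\alpha\},\qquad p=r-|U\setminus S|. \tag{19}$$

Then

$$\|z_{U^c}\|_\infty\le\alpha,\qquad \|z_{U^c}\|_1\le r\alpha-|U\setminus S|\,\alpha=p\alpha. \tag{20}$$

In particular $p\ge0$ (if $\alpha=0$, then $U=S$ and $p=r$).

Put $u=z_U$ and $g=Eu$. Since $Dz=h$ and $\langle Du,h\rangle=\langle u,z\rangle=\|u\|_2^2$, we have

$$\|u\|_2^2=\langle ADu,Ah\rangle-\langle g,z\rangle. \tag{21}$$

As $|U|\le k+r$, the upper bound in (2) controls the first term:

$$\langle ADu,Ah\rangle\le\sqrt{1+\delta}\,\|u\|_2\|Ah\|_2. \tag{22}$$

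For the second term, let $J$ index the $p$ largest entries of $g$ outside $U$, taking $J=U^c$ if $|U^c|<p$. The set $U\cup J$ contains the support of $u$ and has at most $k+r$ elements, so

$$\|g_{U\cup J}\|_2\le\delta\|u\|_2. \tag{23}$$

Let $\gamma=\|g_{(U\cup J)^c}\|_\infty$. Then $|g_i|\ge\gamma$ on $J$, and either $|J|=p$ or $\gamma=0$. Thus (20) gives

$$\sum_{i\notin U}|g_iz_i|\le\sum_{i\in J}(|g_i|-\gamma)|z_i|+\gamma\|z_{U^c}\|_1\le\alpha\sum_{i\in J}(|g_i|-\gamma)+\gamma p\alpha=\alpha\|g_J\|_1. \tag{24}$$

By the Cauchy–Schwarz inequality, $|J|\le r$ and (23),

$$|\langle g,z\rangle|\le\|g_U\|_2\|u\|_2+\|g_J\|_2\sqrt r\,\alpha\le\delta\|u\|_2\sqrt{\|u\|_2^2+r\alpha^2}. \tag{25}$$

Finally, put $\eta=\beta_2\|z_{S^c}\|_1/\sqrt k$. Since $r\ge(t-1)k$, we have $\delta^2r\alpha^2\le(1-\delta^2)\eta^2$. If $\|u\|_2\le\eta$, then (8) holds because $\|z_S\|_2\le\|u\|_2$. Otherwise, insert (22) and (25) into (21) and divide by $\|u\|_2$:

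$$\|u\|_2-\sqrt{1+\delta}\,\|Ah\|_2\le\sqrt{\delta^2\|u\|_2^2+(1-\delta^2)\eta^2}\le\delta\|u\|_2+(1-\delta)\eta.$$

The last step holds because the squares of its two sides differ by $2\delta(1-\delta)\eta(\|u\|_2-\eta)\ge0$. Rearranging gives $\|u\|_2\le\beta_1\|Ah\|_2+\eta$, and (8) follows. □

## Appendix B
## Proof of Lemma 2

*Proof.* Since $A\hat x-y=Ah-e$, the hypothesis $F(\hat x)\le F(x)+\varepsilon$ reads

$$\|Ah\|_2^2\le2\langle Ah,e\rangle+2\lambda\big(\|D^\top x\|_1-\|D^\top x+z\|_1\big)+2\varepsilon.$$

By $h=Dz$ and (4), we have $2\langle Ah,e\rangle=2\langle z,D^\top A^\top e\rangle\le\lambda\|z\|_1$. Let $T$ index the $k$ largest entries of $D^\top x$. The triangle inequality on $T$ and on $T^c$, followed by the definition of $S$, gives

$$\|D^\top x\|_1-\|D^\top x+z\|_1\le\|z_T\|_1-\|z_{T^c}\|_1+2\sigma_k(D^\top x)\le\|z_S\|_1-\|z_{S^c}\|_1+2\sigma_k(D^\top x).$$

Substituting these two bounds yields (10). □

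## References

[1] E. J. Candès, Y. C. Eldar, D. Needell, and P. Randall, "Compressed sensing with coherent and redundant dictionaries," *Appl. Comput. Harmon. Anal.*, vol. 31, no. 1, pp. 59–73, 2011.

[2] Z. Tan, Y. C. Eldar, A. Beck, and A. Nehorai, "Smoothing and decomposition for analysis sparse recovery," *IEEE Trans. Signal Process.*, vol. 62, no. 7, pp. 1762–1774, 2014.

[3] J. Lin and S. Li, "Sparse recovery with coherent tight frames via analysis Dantzig selector and analysis LASSO," *Appl. Comput. Harmon. Anal.*, vol. 37, no. 1, pp. 126–139, 2014.

[4] Y. Shen, B. Han, and E. Braverman, "Stable recovery of analysis based approaches," *Appl. Comput. Harmon. Anal.*, vol. 39, no. 1, pp. 161–172, 2015.

[5] H. Ge, J. Wen, W. Chen, J. Weng, and M.-J. Lai, "Stable sparse recovery with three unconstrained analysis based approaches," preprint, 2018.

[6] T. T. Cai and A. Zhang, "Sparse representation of a polytope and recovery of sparse signals and low-rank matrices," *IEEE Trans. Inf. Theory*, vol. 60, no. 1, pp. 122–132, 2014.

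[7] S. Ranjan and M. Vidyasagar, "Tight performance bounds for compressed sensing with conventional and group sparsity," arXiv:1606.05889.

[8] W. Wang, F. Zhang, and J. Wang, "Low-rank matrix recovery via regularized nuclear norm minimization," arXiv:1903.01053.

[9] R. Y. Zhang, "Sharp restricted isometry thresholds for global minima of rank-restricted matrix LASSO," arXiv:2608.29018, 2026.

[10] S. Foucart, "Stability and robustness of $\ell_1$-minimizations with Weibull matrices and redundant dictionaries," *Linear Algebra Appl.*, vol. 441, pp. 4–21, 2014.

[11] J. Andersson and J.-O. Strömberg, "On the theorem of uniform recovery of random sampling matrices," arXiv:1206.5986.

[12] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

[13] P. J. Bickel, Y. Ritov, and A. B. Tsybakov, "Simultaneous analysis of Lasso and Dantzig selector," *Ann. Statist.*, vol. 37, no. 4, pp. 1705–1732, 2009.
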